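\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Vs}{V_{\mathrm{sm}}}
\newcommand{\Va}{V_{\mathrm{act}}}

\title{The Exact Minimax Error of Response-Based Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's approachability strategy steers the average of vector-valued rewards to a convex set by projecting onto that set at every stage. The algorithm of Bernstein and Shimkin replaces the projection by one evaluation of a response map. After $n$ stages its squared distance from the set is at most $\rho^2/n$, where $\rho$ is the diameter of the rewards. This holds pathwise for the smoothed rewards, which average over the agent's mixed action, and in expectation for the actual rewards. We determine exactly how far both bounds can be improved. For every horizon $n$ and every budget of $m$ responses, the dimension-free minimax mean squared distance is
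\[
\frac{\rho^2}{2}\max\Big\{\frac1n,\frac1{m+1}\Big\}\ \text{ for smoothed rewards},\qquad
\frac{\rho^2}{2}\Big(\frac1n+\frac1{m+1}\Big)\ \text{ for actual rewards}.
\]
With one response per stage, the first bound of Bernstein and Shimkin can therefore be halved, while the second cannot be improved at any horizon. We also show that Blackwell's own strategy achieves $\rho^2/(2n)$ for both kinds of rewards, and that this constant is optimal. For actual rewards, replacing each projection by a response thus costs a factor of exactly two.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an agent and an opponent repeatedly play a matrix game whose entries $r(a,z)$ are vectors, and that the agent wants the average reward to be close to a given closed convex set $S$. \citet{Blackwell} proved that this can be achieved in the long run if and only if every mixed action $q$ of the opponent has a \emph{response}, that is, a mixed action $p$ with $r(p,q)\in S$. His strategy does not use these responses. It projects the current average onto $S$, which can be much harder.

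\citet{BS} showed that responses are enough. At each stage their algorithm solves a scalar zero-sum game that does not involve $S$, and then makes one call to a response map. This gave efficient algorithms for several generalized no-regret problems, and it has recently been applied to linear swap regret by \citet{AFFLS}. If the rewards have diameter $\rho$, the squared distance from $S$ after $n$ stages is at most $\rho^2/n$. This is also what the usual analysis gives for Blackwell's strategy when $S$ lies in the convex hull of the rewards \citep[see][Section~4.2]{Shimkin}. It thus appears that nothing is lost in passing from projections to responses.

In this paper we compute the best possible guarantees, and find that something is lost. The answer depends on whether we average the \emph{actual} rewards $r(a_t,z_t)$ or the \emph{smoothed} rewards $r(p_t,z_t)$, where $p_t$ is the mixed action from which $a_t$ is drawn. The table lists mean squared distances in units of $\rho^2$. The entries in its last three rows are exact minimax values.
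\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & smoothed rewards & actual rewards\\
\hline
Bound of Bernstein and Shimkin & $\frac1n$ & $\frac1n$\\
\hline
$S$ fully known & $\frac1{2n}$ & $\frac1{2n}$\\
One call after each move & $\frac1{2n}$ & $\frac1n$\\
$m$ calls in total & $\max\{\frac1{2n},\frac1{2(m+1)}\}$ & $\frac1{2n}+\frac1{2(m+1)}$\\[2pt]
\hline
\end{tabular}
\end{center}
There are two sources of error: the agent cannot foresee the outcome of a stage, and it has seen only $m$ points of $S$. For actual rewards the two errors add up, and for smoothed rewards only the larger one counts. The optimal algorithm for actual rewards solves at most $n+m$ scalar matrix games. It reduces to that of Bernstein and Shimkin when $m=n-1$, which shows that their algorithm is exactly minimax for its number of calls.

The order $n^{-1/2}$ of the distance is known to be unimprovable in general. See \citet{MP}, and \citet{RST}, who relate the rate to martingale inequalities up to constant factors. The lower bound of \citet{AFFLS} concerns the order of linear swap regret. Trade-offs between regret and the number of oracle calls have been determined, again up to constant factors, for online convex optimization with a linear minimization oracle \citep{WGKT,Aggarwal}. Exact minimax values are known for some regret problems, such as linear losses on a Euclidean ball \citep{ABRT}. We know of no earlier exact value for response-based approachability, and of no improvement on the general bounds of Bernstein and Shimkin.

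Our proofs use several existing ideas. All our response-based algorithms follow Bernstein and Shimkin in tracking an average of target points supplied by the response map. The passage from a worst-case opponent to a stochastic process by the minimax theorem is as in \citet{AABR} and \citet{RST}. The factor $\frac12$ is the one in the theorem of \citet{Jung}: a distribution on a set of diameter $\rho$ has variance at most $\rho^2/2$. For a known set $S$, these two facts readily give \emph{some} strategy with error $\rho^2/(2n)$. What we add in that case is that Blackwell's strategy is one of them, and that smoothing permits nothing better. Our lower bound for $m$ calls combines a chain of hidden coordinates, in the tradition of \citet{NY}, with the sparsity argument on the simplex that is used for the Frank--Wolfe method \citep{Jaggi}.

The rest of the paper is organized as follows. Section~\ref{sec:review} reviews the model and states the main theorem. Section~\ref{sec:known} treats a known target set. Section~\ref{sec:algo} presents the optimal response-based algorithms, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:conc} concludes.

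\section{Review of Approachability and the Response Model}\label{sec:review}

We first recall the approachability problem and the two existing algorithms, and then define the minimax errors.

\subsection{Approachability and Existing Algorithms}

The agent and the opponent have finite action sets $\A$ and $\Z$, and the reward function is $r:\A\times\Z\to\RR^\ell$. Every function on $\A\times\Z$ is extended bilinearly to mixed actions $p\in\Delta(\A)$ and $q\in\Delta(\Z)$. The \emph{span} of the game is
\[
\rho=\max_{a,z,a',z'}\|r(a,z)-r(a',z')\|,
\]
which we assume to be positive. It is also the diameter of the convex hull of the rewards. The norm $\|\cdot\|$ and the distance $d$ are Euclidean, and $[N]=\{1,\dots,N\}$.

At stage $t$ the agent chooses $p_t\in\Delta(\A)$ and draws $a_t$ from it. The opponent chooses $z_t$ without seeing this draw, and both actions are then observed. The actual and smoothed rewards are $R_t=r(a_t,z_t)$ and $r_t=r(p_t,z_t)$, and their averages over the first $n$ stages are $\bar R_n$ and $\bar r_n$.

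A \emph{target} is a closed convex set $S\subseteq\RR^\ell$ together with a \emph{response map} $p^*:\Delta(\Z)\to\Delta(\A)$ such that
\[
r(p^*(q),q)\in S\qquad\text{for all }q\in\Delta(\Z).
\]

\paragraph{Blackwell's strategy.} Let $\bar x$ be the current average reward, either actual or smoothed, and let $c$ be its projection onto $S$. The agent chooses any $p_t$ with
\begin{equation}\label{eq:sep}
(\bar x-c)\cdot(r(p_t,z)-c)\le0\qquad\text{for all }z\in\Z .
\end{equation}
Such a $p_t$ exists by the minimax theorem, because every $q$ has a response. The first move is arbitrary.

\paragraph{The algorithm of Bernstein and Shimkin.} Let $x_{t-1}=\sum_{k<t}(r_k-r_k^*)$. The agent computes a saddle point $(p_t,q_t^*)$ of the scalar game $x_{t-1}\cdot r(a,z)$, in which it is the minimizer. It plays $p_t$, calls the response map at $q_t^*$, and sets $r_t^*=r(p^*(q_t^*),q_t^*)\in S$. This gives $d(\bar r_n,S)^2\le\rho^2/n$ \citep[Section~3]{BS}. With $R_k$ in place of $r_k$, the recursion in Section~4.4 of that paper gives $\E\,d(\bar R_n,S)^2\le\rho^2/n$. The first $n$ moves depend on only $n-1$ calls.

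\subsection{The Minimax Errors}

\begin{definition}\label{def:alg}
An \emph{$m$-call algorithm} is a strategy of the agent that knows $r$ and the horizon $n$, and has access to the target only by evaluating $p^*$ at most $m$ times. It may choose the times and the arguments of these calls adaptively, may randomize, and has unlimited computing power.
\end{definition}

The opponent knows the target and the past actions, and we also let it know how many calls have been made so far. It can compute this number by itself whenever the calls follow a fixed schedule, or the algorithm uses randomness only to draw the actions $a_t$. Define
\[
\Va(n,m)=\sup_{r}\ \inf_{\text{$m$-call algorithms}}\ \sup_{(S,p^*),\ \text{opponent}}\ \frac{\E\,d(\bar R_n,S)^2}{\rho^2},
\]
where $r$ ranges over all finite games in all dimensions. Define $\Vs(n,m)$ in the same way, with $\bar r_n$ in place of $\bar R_n$.

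\begin{theorem}\label{thm:main}
For all $n\ge1$ and $m\ge0$,
\[
\Vs(n,m)=\max\Big\{\frac1{2n},\frac1{2(m+1)}\Big\},\qquad
\Va(n,m)=\frac1{2n}+\frac1{2(m+1)} .
\]
\end{theorem}

The upper bounds are Propositions~\ref{prop:greedy}, \ref{prop:actual} and~\ref{prop:smooth}. The lower bounds are Theorem~\ref{thm:known}(ii) and Proposition~\ref{prop:lower}. From now on we write $M=m+1$.

\section{Approachability of a Known Set}\label{sec:known}

We begin with the benchmark against which response-based algorithms should be measured.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{itemize}
\item[(i)] Let $n\ge2$. Against every opponent, Blackwell's strategy satisfies $d(\bar r_n,S)^2\le\rho^2/(2n)$ when run on the smoothed rewards, and $\E\,d(\bar R_n,S)^2\le\rho^2/(2n)$ when run on the actual rewards.
\item[(ii)] For every $\epsilon>0$ there is a finite game in which $S=\{0\}$ has a response map and the following holds. If the opponent's actions are independent and uniform, then every strategy of the agent satisfies
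\[
\E\,d(\bar R_n,S)^2\ \ge\ \E\,d(\bar r_n,S)^2\ \ge\ (1-\epsilon)\frac{\rho^2}{2n}\qquad\text{for all }n\ge1 .
\]
\end{itemize}
\end{theorem}

The game in part (ii) does not depend on $n$, so the constant cannot be improved asymptotically either. For actual rewards alone, one could use matching pennies on the vertices of a regular simplex. In that game, however, the uniform mixed action makes every smoothed reward zero. We need a game in which the agent can cancel any one deviation of the opponent from uniform play, while no mixed action cancels much of the noise.

\begin{proof}[Proof of part (i)]
Let $y_t$ be the rewards on which the strategy is run, let $\bar y_t$ be their averages, and let $d_t=d(\bar y_t,S)$. Fix $t\ge2$, and let $c$ be the projection of $\bar y_{t-1}$ onto $S$. For smoothed rewards, \eqref{eq:sep} gives $(\bar y_{t-1}-c)\cdot(y_t-\bar y_{t-1})\le-d_{t-1}^2$. This yields Blackwell's recursion
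\[
t^2d_t^2\le\|t(\bar y_{t-1}-c)+(y_t-\bar y_{t-1})\|^2\le t(t-2)d_{t-1}^2+\|y_t-\bar y_{t-1}\|^2 .
\]
The last term is usually bounded at each stage separately. Instead, multiply by $(t-1)/t$ and sum over $t$. By the updating formula for the sample variance \citep{Welford},
\[
n(n-1)d_n^2\le\sum_{t=2}^n\frac{t-1}{t}\|y_t-\bar y_{t-1}\|^2
=\sum_{t=1}^n\|y_t-\bar y_n\|^2
=\frac1n\sum_{k<t}\|y_k-y_t\|^2\le\frac{(n-1)\rho^2}{2}.
\]
For actual rewards the recursion holds in expectation, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of part (ii)]
Fix an integer $K>81$, and let $N=K^2$ and $\Z=[N]$. Let $e_1,\dots,e_N$ be the standard basis of $\RR^N$, let $u=(1/N,\dots,1/N)$, and let
\[
Y=\{y\in\RR^N:\ \|y\|_1\le1,\ \|y\|_\infty\le1/K\}.
\]
An action of the agent is a triple $(W,\sigma,y)$, where $W\subset[N]$ has $K$ elements, $\sigma\in\{-1,1\}^N$, and $y$ is a vertex of the polytope $Y$. Let $\Pi_W$ be the linear map that sets the coordinates in $W$ to zero, and define
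\[
r((W,\sigma,y),z)=\Pi_W(e_z-u)-\big(\sigma\cdot(e_z-u)\big)\,y .
\]

We first find a response to $q$. Put $h=q-u$. If $h=0$, every $p$ has $r(p,q)=0$. Otherwise let $W$ consist of $K$ coordinates at which $|h_z|$ is largest, and choose $\sigma$ with $\sigma\cdot h=\|h\|_1$. Outside $W$ we have $|h_z|\le\|h\|_1/K$, so $\bar y=\Pi_Wh/\|h\|_1$ belongs to $Y$. Let $p$ use this $W$ and $\sigma$, and a random vertex with mean $\bar y$. Then $r(p,q)=\Pi_Wh-\|h\|_1\bar y=0$.

Next, every $y\in Y$ has $\|y\|^2\le\|y\|_1\|y\|_\infty\le1/K$. Hence
\begin{equation}\label{eq:pert}
\|r((W,\sigma,y),z)-\Pi_We_z\|\le\frac1{\sqrt N}+\frac2{\sqrt K}\le\frac3{\sqrt K}.
\end{equation}
Since $\Pi_We_z$ is either $0$ or $e_z$, it follows that $\rho\le\sqrt2+6/\sqrt K\le\sqrt2\,(1+5/\sqrt K)$.

For a mixed action $p$, let $\pi_z$ be the probability that $z\in W$, so that $\sum_z\pi_z=K$. By \eqref{eq:pert}, $\|r(p,z)\|\ge1-\pi_z-3/\sqrt K$. Averaging over $z$ and applying Jensen's inequality, we get
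\[
\frac1N\sum_z\|r(p,z)\|^2\ge\Big(1-\frac4{\sqrt K}\Big)^2\qquad\text{for every }p .
\]
Against the uniform opponent, both $(r_t)$ and $(R_t)$ are martingale difference sequences, because $r(a,u)=0$ for every $a$. Also $\E\|R_t\|^2\ge\E\|r_t\|^2$. Therefore
\[
\E\|\bar R_n\|^2\ge\E\|\bar r_n\|^2\ge\frac{(1-4/\sqrt K)^2}{n}\ge\Big(\frac{1-4/\sqrt K}{1+5/\sqrt K}\Big)^2\frac{\rho^2}{2n},
\]
and it remains to take $K$ large.
\end{proof}

\section{Optimal Response-Based Algorithms}\label{sec:algo}

We start with smoothed rewards and one call per stage. We then describe a scheme for an arbitrary number of calls, and apply it to each kind of reward.

\subsection{Smoothed Rewards with One Call per Stage}

In contrast to Theorem~\ref{thm:known}(i), the bound of Bernstein and Shimkin cannot be improved by a better analysis of their algorithm as stated.

\begin{example}
Let $\A=\{0,1,\dots,n\}$ and $\Z=[n]$, and let $e_1,\dots,e_n,g_1,\dots,g_n$ be orthonormal. Set $r(a,z)=g_z$ if $a=z$, and $r(a,z)=e_z$ otherwise. Then $\rho^2=2$, and action $0$ is always a response for $S=\conv\{e_1,\dots,e_n\}$. Let the opponent play $z_t=t$. If $x_{t-1}=\sum_{k<t}(g_k-e_k)$, then column $t$ of the matrix $x_{t-1}\cdot r$ is zero and row $t$ is nonpositive. The algorithm may thus select the saddle point $(t,t)$, which gives $r_t=g_t$ and $r_t^*=e_t$. If it does so at every stage, then $d(\bar r_n,S)^2=2/n=\rho^2/n$.
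\end{example}

Algorithm~\ref{alg:greedy} keeps the same tracking scheme, but minimizes the whole of the next tracking error rather than its linear part.

\begin{algorithm}[ht]
\caption{Greedy Tracking}\label{alg:greedy}
\textbf{Initialization:} $x_0=0$.

\textbf{At stage $t=1,2,\dots$:}
\begin{enumerate}
\item Choose $(p_t,q_t^*)\in\Delta(\A)\times\Delta(\Z)$ to minimize $\max_{a,z}\|x_{t-1}+r(p,z)-r(a,q)\|$ over $(p,q)$.
\item Play $p_t$ and observe $z_t$.
\item Set $r_t^*=r(p^*(q_t^*),q_t^*)$ and $x_t=x_{t-1}+r_t-r_t^*$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Against every opponent, Algorithm~\ref{alg:greedy} satisfies $d(\bar r_n,S)\le\rho/\sqrt{2n}$ for all $n\ge1$. In particular, $\Vs(n,m)\le1/(2n)$ whenever $M\ge n$.
\end{proposition}

Step 1 is a second-order cone program with $|\A||\Z|$ cone constraints, and it does not involve $S$. The proof rests on the following lemma, in which $P$ and $z$ may be arbitrarily dependent. The argument is the projection of a two-sample kernel familiar from \citet{Hoeffding}.

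\begin{lemma}\label{lem:swap}
Let $(P,z)$ be a finitely supported random element of $\Delta(\A)\times\Z$. Let $p=\E P$, let $q$ be the law of $z$, and put $D=r(p,z)-r(P,q)$. Then $\E D=0$ and $\E\|D\|^2\le\rho^2/2$.
\end{lemma}

\begin{proof}
Both terms of $D$ have mean $r(p,q)$. Let $(P',z')$ be an independent copy of $(P,z)$, and let $D'$ be the corresponding copy of $D$. Put $F=r(P',z)-r(P,z')$. Then
\[
\|F\|\le\rho,\qquad\E[F\mid P,z]=D,\qquad\E[F\mid P',z']=-D' .
\]
Hence $\E[F\cdot(D-D')]=2\E\|D\|^2=\E\|D-D'\|^2$, and
\[
0\le\E\|F-(D-D')\|^2=\E\|F\|^2-2\E\|D\|^2\le\rho^2-2\E\|D\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Fix $x$. For $\eta\in\Delta(\A\times\Z)$, the quantity $\E_{(a,z)\sim\eta}\|x+r(p,z)-r(a,q)\|^2$ is convex in $(p,q)$ and linear in $\eta$. When $p$ and $q$ are the marginals of $\eta$, it is at most $\|x\|^2+\rho^2/2$ by Lemma~\ref{lem:swap}. The minimax theorem therefore gives
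\[
\min_{p,q}\max_{a,z}\|x+r(p,z)-r(a,q)\|^2\le\|x\|^2+\rho^2/2 .
\]
By convexity, the maximum is unchanged if $a$ and $z$ range over mixed actions. Thus $\|x_t\|^2\le\|x_{t-1}\|^2+\rho^2/2$. The average of the points $r_t^*$ lies in $S$, so $d(\bar r_n,S)\le\|x_n\|/n\le\rho/\sqrt{2n}$. The first $n$ moves use $n-1$ calls.
\end{proof}

\subsection{Interleaving Moves and Calls}

For a general budget, we match $n$ rewards of weight $1/n$ with $M$ target points of weight $1/M$. Cut the interval $(0,1]$ at all multiples of $1/n$ and all multiples of $1/M$. Number the resulting \emph{pieces} $1,\dots,J$ from left to right, and note that $J\le n+m$. Let $w_j$ be the length of piece $j$. This piece lies in one interval $(\frac{t-1}n,\frac tn]$ and in one interval $(\frac{i-1}M,\frac iM]$. We call $t=t(j)$ its \emph{stage} and $i=i(j)$ its \emph{call}. Two distinct pieces never share both their stage and their call.

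\begin{algorithm}[ht]
\caption{Interleaved Tracking}\label{alg:inter}
\textbf{For each piece $l=1,\dots,J$:}
\begin{enumerate}
\item Choose $\mu_l\in\Delta(\A)$ and $\nu_l\in\Delta(\Z)$.
\item If $l$ is the last piece of stage $t$, play $p_t=n\sum_{j:\,t(j)=t}w_j\mu_j$.
\item If $l$ is the last piece of call $i$, set $q_i^*=M\sum_{j:\,i(j)=i}w_j\nu_j$ and obtain $P_i=p^*(q_i^*)$. Set $s_j=r(P_i,\nu_j)$ for every piece $j$ of this call.
\end{enumerate}
\end{algorithm}

Call number $M$ in Algorithm~\ref{alg:inter} comes after the last move and is needed only in the analysis. This is therefore an $m$-call algorithm. The individual points $s_j$ need not belong to $S$, but by linearity
\begin{equation}\label{eq:target}
\sum_{j=1}^Jw_js_j=\frac1M\sum_{i=1}^Mr(P_i,q_i^*)\in S .
\end{equation}
It remains to specify Step 1.

\subsection{Actual Rewards}

The pieces $j<l$ fall into three classes:
\begin{itemize}
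\item $B_l$, those with an earlier stage and an earlier call than $l$. For these, both $R_{t(j)}$ and $s_j$ are known when piece $l$ is reached.
\item $T_l$, those with the same stage as $l$. For these, $s_j$ is known.
\item $C_l$, those with the same call as $l$. For these, $R_{t(j)}$ is known.
\end{itemize}
The agent can thus form the function
\begin{equation}\label{eq:phi}
\phi_l(y)=2\sum_{j\in B_l}w_j(R_{t(j)}-s_j)\cdot y+\sum_{j\in T_l}w_j\|y-s_j\|^2-\sum_{j\in C_l}w_j\|y-R_{t(j)}\|^2
\end{equation}
and the scalar matrix game $f_l(a,z)=\phi_l(r(a,z))$. It takes $(\mu_l,\nu_l)$ to be a saddle point of this game:
\begin{equation}\label{eq:saddle}
f_l(\mu_l,z)\le\val(f_l)\le f_l(a,\nu_l)\qquad\text{for all }a\in\A,\ z\in\Z .
\end{equation}

\begin{proposition}\label{prop:actual}
With the choice \eqref{eq:saddle}, Algorithm~\ref{alg:inter} satisfies, against every opponent,
\[
\E\,d(\bar R_n,S)^2\le\frac{\rho^2}{2}\Big(\frac1n+\frac1M\Big).
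\]
\end{proposition}

The first sum in \eqref{eq:phi} is the steering term of Bernstein and Shimkin. When $M=n$ the other two sums are empty, and we recover their algorithm. The second sum draws the reward toward the target points already found in the current stage. The third pushes it away from the rewards collected since the last call. Each piece requires one linear program, and the agent needs to observe only its rewards. When $M=kn$ for an integer $k$, the saddle points do not depend on the horizon. So $k$ calls per stage give $\E\,d(\bar R_n,S)^2\le(1+1/k)\rho^2/(2n)$ for all $n$ simultaneously.

\begin{proof}
Let $v_l=\sum_{a,z}P_{i(l)}(a)\nu_l(z)\|r(a,z)-s_l\|^2$. For any $y$, the mean of $\|r(a,z)-y\|^2$ under $P_{i(l)}\otimes\nu_l$ equals $\|s_l-y\|^2+v_l$. This has two consequences. First,
\begin{equation}\label{eq:slack}
\|y-s_l\|^2\le\rho^2-v_l\qquad\text{for every reward vector }y .
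\end{equation}
Second, by \eqref{eq:saddle}, along every play,
\begin{align}
\val(f_l)\le f_l(P_{i(l)},\nu_l)={}&2\sum_{j\in B_l}w_j(R_{t(j)}-s_j)\cdot s_l+\sum_{j\in T_l}w_j\big(\|s_l-s_j\|^2+v_l\big)\notag\\
&-\sum_{j\in C_l}w_j\big(\|s_l-R_{t(j)}\|^2+v_l\big).\label{eq:val}
\end{align}
Put $x_t=\sum_{j:\,t(j)\le t}w_j(R_{t(j)}-s_j)$. By \eqref{eq:target}, $d(\bar R_n,S)\le\|x_n\|$.

\emph{Step 1: the increment over one stage.} Fix $t$. Let $L$ be the set of pieces of stage $t$, and let $e$ be the last of them. We may assume that $a_t$ is generated as follows. When the stage is played, the agent independently draws an action $a^l\sim\mu_l$ for each $l\in L$, and an index $\Lambda\in L$ with probabilities $nw_l$. It then plays $a_t=a^\Lambda$. Write $Q_l=r(a^l,z_t)$, so that $R_t=Q_\Lambda$. Since $z_t$ is chosen without seeing these draws, \eqref{eq:saddle} gives
\begin{equation}\label{eq:play}
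\E\,\phi_l(Q_l)=\E f_l(\mu_l,z_t)\le\E\val(f_l).
\end{equation}

In the rest of this step all indices range over $L$. Let $H(y)=2x_{t-1}\cdot y+\sum_{j\ne e}w_j\|y-s_j\|^2$. Apply the identity
\[
\Big\|\sum_lw_ly_l\Big\|^2=\frac1n\sum_lw_l\|y_l\|^2-\sum_{j<l}w_jw_l\|y_j-y_l\|^2,
\]
which holds because $\sum_lw_l=1/n$, to the vectors $y_l=R_t-s_l$. We obtain
\begin{align*}
\|x_t\|^2-\|x_{t-1}\|^2={}&\frac1nH(R_t)+\frac{w_e}n\|R_t-s_e\|^2\\
&-2x_{t-1}\cdot\sum_lw_ls_l-\sum_{j<l}w_jw_l\|s_j-s_l\|^2 .
\end{align*}
We claim that $\frac1n\E H(R_t)=\E\sum_lw_lH(Q_l)$. If $|L|=1$, this is an identity. If $|L|>1$, the calls of all pieces before $e$ are made before stage $t$ is played. Then $H$ is already determined, and the claim follows by averaging over $\Lambda$.

After this substitution, use \eqref{eq:slack} to bound $\|R_t-s_e\|^2$, and also each term $\|Q_l-s_j\|^2$ with $l\le j<e$. Together these terms contribute at most $\sum_{l\le j}w_lw_j(\rho^2-v_j)$. Exchanging the names of $j$ and $l$ in this last sum, we find that $\E(\|x_t\|^2-\|x_{t-1}\|^2)\le\E\sum_{l\in L}w_lG_l$, where
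\[
G_l=2x_{t-1}\cdot(Q_l-s_l)+\sum_{j\in T_l}w_j\big(\|Q_l-s_j\|^2-\|s_l-s_j\|^2-v_l+\rho^2\big)+w_l\rho^2 .
\]

\emph{Step 2: the contribution of one piece.} For $l\in L$ we have $x_{t-1}=\sum_{j\in B_l\cup C_l}w_j(R_{t(j)}-s_j)$. For $j\in C_l$, we eliminate the unknown point $s_j$ by writing
\begin{align*}
2(R_{t(j)}-s_j)\cdot(Q_l-s_l)
&=\|Q_l-s_j\|^2-\|s_l-s_j\|^2+\|s_l-R_{t(j)}\|^2-\|Q_l-R_{t(j)}\|^2\\
&\le\rho^2+\big(\|s_l-R_{t(j)}\|^2+v_l\big)-\|Q_l-R_{t(j)}\|^2 .
\end{align*}
Comparison with \eqref{eq:phi} and \eqref{eq:val} now gives
\[
G_l\le\phi_l(Q_l)-\val(f_l)+\rho^2\Big(w_l+\sum_{j\in T_l}w_j+\sum_{j\in C_l}w_j\Big).
\]

\emph{Step 3: summation.} Using \eqref{eq:play} and summing over all pieces,
\[
\E\|x_n\|^2\le\rho^2\sum_{l=1}^Jw_l\Big(\frac{w_l}2+\sum_{j\in T_l}w_j\Big)+\rho^2\sum_{l=1}^Jw_l\Big(\frac{w_l}2+\sum_{j\in C_l}w_j\Big).
\]
In the first sum, the pieces of each stage contribute half the square of their total length, which is $1/(2n^2)$. The first sum therefore equals $1/(2n)$. In the same way, the second equals $1/(2M)$.
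\end{proof}

\subsection{Smoothed Rewards with Fewer Calls}

If $M$ divides $n$, we can run Algorithm~\ref{alg:greedy} on $M$ blocks of equal length, with the opponent's empirical distribution in a block in place of $z_t$. The proof of Proposition~\ref{prop:greedy} then gives $d(\bar r_n,S)^2\le\rho^2/(2M)$. Divisibility is in fact unnecessary, although in general we prove only that a suitable algorithm exists.

\begin{proposition}\label{prop:smooth}
Let $M\le n$. There is a deterministic rule for Step 1 of Algorithm~\ref{alg:inter} under which $d(\bar r_n,S)^2\le\rho^2/(2M)$ for every target and every opponent.
\end{proposition}

\begin{proof}
Consider arbitrary sequences $\omega=(z_1,\dots,z_n,P_1,\dots,P_M)\in\Z^n\times\Delta(\A)^M$. A \emph{rule} specifies $(\mu_j,\nu_j)$ as a function of the data available at piece $j$, namely $(z_t)_{t<t(j)}$ and $(P_i)_{i<i(j)}$. Put
\[
D_j=r(\mu_j,z_{t(j)})-r(P_{i(j)},\nu_j).
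\]
Then $\sum_jw_jD_j=\bar r_n-\sum_jw_js_j$. By \eqref{eq:target}, it suffices to find a rule with
\begin{equation}\label{eq:goal}
\Big\|\sum_jw_jD_j\Big\|^2\le\frac{\rho^2}{2M}\qquad\text{for every }\omega .
\end{equation}

The rules form a product of simplices, which is convex, and compact in the product topology. For fixed $\omega$, the left side of \eqref{eq:goal} is a continuous convex function of finitely many coordinates of the rule. By compactness, it is enough to satisfy \eqref{eq:goal} on each finite set of sequences. By the minimax theorem, it is then enough to show the following: for every finitely supported law of $\omega$, some rule satisfies \eqref{eq:goal} in expectation.

Fix such a law. Let $\F_j$ be generated by the data available at piece $j$, and let $\F_{J+1}$ be generated by $\omega$. Take $\mu_j=\E[P_{i(j)}\mid\F_j]$, and let $\nu_j$ be the conditional law of $z_{t(j)}$ given $\F_j$. By Lemma~\ref{lem:swap},
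\[
\E[D_j\mid\F_j]=0,\qquad\E\|D_j\|^2\le\rho^2/2 .
\]
Since $M\le n$, each stage has one or two pieces. If $j$ is the only piece of its stage, put $Y_j=0$. If a stage has two pieces $j$ and $j+1$, call them a \emph{left} and a \emph{right} piece, and put
\[
Y_j=D_j-\E[D_j\mid\F_{j+1}],\qquad Y_{j+1}=\E[D_{j+1}\mid\F_{j+2}].
\]
A left piece is the last of its call, and a right piece is the first of its call. Let $X_j=D_j-Y_j$ for every $j$. By orthogonality, $\E\|X_j\|^2+\E\|Y_j\|^2=\E\|D_j\|^2$. We now compute $\E[D_j\cdot D_l]$ for $j<l$.
\begin{itemize}
\item Suppose that $j$ and $l$ share neither stage nor call. Then $D_j$ is $\F_l$-measurable, so $\E[D_j\cdot D_l]=0$.
\item Suppose that they share a stage. Then $l=j+1$, $D_j$ is $\F_{l+1}$-measurable, and $\E[Y_l\mid\F_l]=0$. Hence $\E[D_j\cdot D_l]=\E[D_j\cdot Y_l]=\E[Y_j\cdot Y_l]$.
\item Suppose that they share a call. Then $j$ is not a left piece, so $Y_j$ is $\F_l$-measurable and $\E[D_j\cdot D_l]=\E[X_j\cdot D_l]$. Also $l$ is not a right piece. So either $X_l=D_l$, or $l$ is a left piece, in which case $X_l=\E[D_l\mid\F_{l+1}]$ and $X_j$ is $\F_{l+1}$-measurable. In both cases $\E[D_j\cdot D_l]=\E[X_j\cdot X_l]$.
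\end{itemize}
Expanding the square and then applying the Cauchy--Schwarz inequality, we conclude that
\begin{align*}
\E\Big\|\sum_jw_jD_j\Big\|^2
&=\sum_{i=1}^M\E\Big\|\sum_{j:\,i(j)=i}w_jX_j\Big\|^2+\sum_{t=1}^n\E\Big\|\sum_{j:\,t(j)=t}w_jY_j\Big\|^2\\
&\le\sum_jw_j\Big(\frac{\E\|X_j\|^2}{M}+\frac{\E\|Y_j\|^2}{n}\Big)\le\frac{\rho^2}{2M}.\qedhere
\end{align*}
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now construct a game in which the target is nearly a simplex with $M$ hidden vertices. Each call reveals at most one new vertex, and the opponent then prevents the agent from obtaining it. The last vertex cannot be blocked, which keeps the target approachable, but $m$ calls do not suffice to find it.

\begin{proposition}\label{prop:lower}
For all $n\ge1$, $m\ge0$ and $\epsilon\in(0,1)$, there are a finite game and a distribution over targets and opponents under which every $m$-call algorithm satisfies
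\begin{align}
\Pr\Big\{d(\bar R_n,S)^2\ge(1-\epsilon)\frac{\rho^2}{2}\Big(\frac1n+\frac1M\Big)\Big\}&\ge1-\epsilon,\label{eq:lowact}\\
\E\,d(\bar r_n,S)^2&\ge(1-\epsilon)\frac{\rho^2}{2M}.\label{eq:lowsm}
\end{align}
\end{proposition}

Since \eqref{eq:lowact} holds with probability close to one, the constant for actual rewards cannot be improved by passing from the root mean square of the distance to its mean or its median.

\begin{proof}
\emph{The game.} Let $N$ be large and put $\delta=N^{-1/2}$. Let $\A=[M]\times[N]$. Let $\Z$ be the set of strings over $[N]$ of length at most $m$, including the empty string. A string $z$ \emph{blocks} the action $(j,k)$ if it has length at least $j$ and its $j$th letter is $k$. Take orthonormal vectors $e_0$ and $(e_a)_{a\in\A}$, and define
\[
r(a,z)=\begin{cases}e_0,&\text{if $z$ blocks $a$},\\ e_a,&\text{otherwise}.\end{cases}
\]
Then $\rho^2=2$.

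\emph{The target and the opponent.} Draw $\kappa_1,\dots,\kappa_M$ independently and uniformly from $[N]$. Write $g_j=e_{(j,\kappa_j)}$, and let
\[
S=\conv\big\{(1-\beta)g_j+\beta e_0:\ j\in[M],\ 0\le\beta\le\delta\big\}.
\]
For $q\in\Delta(\Z)$, let $b_j(q)$ be the probability under $q$ that $(j,\kappa_j)$ is blocked. Let $j(q)$ be the least $j$ with $b_j(q)\le\delta$. It exists because $b_M(q)=0$. The pure action $p^*(q)=(j(q),\kappa_{j(q)})$ satisfies $r(p^*(q),q)\in S$, so $p^*$ is a response map. At a stage before which exactly $h$ calls have been made, the opponent plays the string $(\kappa_1,\dots,\kappa_h)$.

\emph{The agent is unlikely to receive any $g_j$.} Fix an algorithm. Consider a modified run in which the $h$th call, with argument $q^h$, is answered by $(j,\kappa_j)$ for $j=\min\{j(q^h),h\}$. This answer depends only on $q^h$ and $\kappa_1,\dots,\kappa_h$. Consequently, until call $h+1$ is answered, the modified run is a function of $\kappa_1,\dots,\kappa_h$ and the agent's randomness. We exclude two kinds of events in this run.
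\begin{itemize}
\item For some $h\le m$, the $h$th call is made and $b_h(q^h)>\delta$. The argument $q^h$ is chosen independently of $\kappa_h$, and a string blocks at most one action of the form $(h,k)$. Given $q^h$, the mean of $b_h(q^h)$ is therefore at most $1/N$. By Markov's inequality, these events have total probability at most $m/(N\delta)$.
\item For some $t\le n$, the action $a_t$ is played after exactly $h$ calls and equals $(j,\kappa_j)$ for some $j>h$. For fixed $h$, $j>h$ and $k$, the event that $a_t=(j,k)$ is played after exactly $h$ calls is independent of $\kappa_j$. These events thus have total probability at most $n/N$.
\end{itemize}
Suppose that none of these events occurs, which has probability at least $1-\gamma$ for $\gamma=m/\sqrt N+n/N$. Then $j(q^h)\le h$ at every call, so the modified run coincides with the true one. Moreover, every action $(j,\kappa_j)$ that is played is blocked. Hence no reward $R_t$ is among $g_1,\dots,g_M$.

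\emph{The distance.} In this case $\bar R_n$ is an average of $n$ basis vectors that are orthogonal to $g_1,\dots,g_M$, and so $\|\bar R_n\|^2\ge1/n$. Every point of $\conv\{g_1,\dots,g_M\}$ has squared norm at least $1/M$, and every point of $S$ is within $\sqrt2\,\delta$ of this simplex. Therefore
\[
d(\bar R_n,S)\ge\sqrt{\frac1n+\frac1M}-\sqrt2\,\delta ,
\]
which proves \eqref{eq:lowact} for large $N$.

For smoothed rewards, let $g=g_1+\dots+g_M$. Then $\|g\|=\sqrt M$, and $g\cdot s\ge1-\delta$ for all $s\in S$. On the other hand, $\E[g\cdot\bar r_n]=\E[g\cdot\bar R_n]\le\gamma$. It follows that $\E\,d(\bar r_n,S)\ge(1-\delta-\gamma)/\sqrt M$, and Jensen's inequality gives \eqref{eq:lowsm} for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The worst case over targets and opponents is at least the average under any distribution. Letting $\epsilon\to0$ in \eqref{eq:lowact} thus gives $\Va(n,m)\ge\frac1{2n}+\frac1{2M}$, and Proposition~\ref{prop:actual} gives the reverse inequality. Similarly, \eqref{eq:lowsm} and Theorem~\ref{thm:known}(ii) give $\Vs(n,m)\ge\max\{\frac1{2n},\frac1{2M}\}$. The reverse inequality is Proposition~\ref{prop:greedy} when $M\ge n$, and Proposition~\ref{prop:smooth} when $M\le n$.
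\end{proof}

\section{Conclusion}\label{sec:conc}

We have computed the dimension-free minimax error of response-based approachability for every horizon and every number of responses. The distance bound $\rho/\sqrt n$ of Bernstein and Shimkin for smoothed rewards can be lowered to $\rho/\sqrt{2n}$ without additional calls, and no further even if the target is known. Their mean square bound for actual rewards is optimal as it stands. With $k$ calls per stage it can be reduced to $1+1/k$ times the bound for Blackwell's strategy, and no finite number of calls closes the gap.

Three questions remain. The games of Section~\ref{sec:lower} grow with $n$ and $m$, and we have not determined the exact values in a fixed dimension. The lower bound lets the opponent know the number of calls, so it does not exclude a gain from making calls at secret random times. Finally, it would be useful to know whether the bound of Algorithm~\ref{alg:greedy} can be attained with one linear program per stage in place of a cone program.

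\end{document}
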